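# Optimal Policy Value Estimation in Contextual Bandits at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the value of the best policy in a linear contextual bandit with $K$ arms and $d$-dimensional contexts. For the disjoint model with Gaussian contexts of known covariance, Kong, Valiant and Brunskill showed that $O(K\sqrt d\log^2K/\epsilon^2)$ samples give error $\epsilon$, provided that $\epsilon\ge\sqrt{\log K}/d^{1/4}$. We remove this restriction and close the logarithmic gap between their upper and lower bounds. For $d\ge\log^3K$ and every $\epsilon$ below an absolute constant, the passive sample complexity is $\Theta(K\sqrt d\log^{3/2}K/\epsilon^2)$. We also show that, for fixed $K$, the rate $\sqrt d/\epsilon^2$ holds for every known, well-conditioned sub-Gaussian feature distribution. The best previous bound in that setting, due to Lee et al., is exponential in $1/\epsilon$, and our result disproves their conjecture that this is necessary.

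## 1 Introduction

Before paying for the data needed to learn a decision policy, a designer would like to know how much reward the available features and actions can deliver. Kong, Valiant and Brunskill [KVB20] discovered that this number can be estimated long before a good policy can be found. They worked in the disjoint linear model with Gaussian contexts and built on estimators of explained variance in regression [Dic14, KV18]. When the covariance is known, their main error bound amounts to a sample complexity of

$$O\Big(K\log(K/\delta)\Big(\frac{\sqrt d\log K}{\epsilon^2}+\frac{\log^2K}{\epsilon^4}\Big)\Big)\tag{1}$$

for error $\epsilon$ and failure probability $\delta$. They also proved that passive algorithms need $\Omega(K\sqrt d\log K/\epsilon^2)$ samples.

These bounds are close only at coarse accuracy. The second term of (1) dominates once $\epsilon<\sqrt{\log K}/d^{1/4}$. For $\epsilon\le d^{-1/2}$ it exceeds $Kd/\epsilon^2$, which up to logarithms is the cost of learning the whole model. It was therefore unclear whether a precise estimate of the value is any cheaper than a good policy.

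Lee, Kong, Pacchiano, Muthukumar and Brunskill [LKP+24] studied general sub-Gaussian features. Using polynomial approximation of the maximum, they obtained a bound of $\tilde O(2^{C_K/\epsilon}\sqrt d/\epsilon^5)$, and they conjectured that the exponential dependence on $1/\epsilon$ cannot be removed. They also gave an efficient estimator that is consistent for Gaussian features, but its error bound again decays as the fourth root of the sample size. Meisami [Mei26] studies optimal value estimation in non-contextual linear bandits, which is a different functional under a different sampling model.

We show that neither the $\epsilon^{-4}$ term nor the exponential factor is needed. Our main tool for Gaussian contexts is a comparison inequality for expected maxima. Chatterjee's inequality [Cha05], used in [KVB20], pays the square root of the entrywise error in a covariance matrix. Ours pays only linearly for the dominant part of the sampling error. The proof combines the usual Gaussian interpolation with a study of the polyhedral regions on which each arm is optimal. The use of the divergence theorem to control Gaussian surface measure is in the spirit of Ball [Bal93] and Nazarov [Naz03].

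For non-Gaussian contexts we smooth the maximum and estimate the smoothed value through its Taylor series. Fourier approximation followed by unbiased estimation goes back to Lepski, Nemirovski and Spokoiny [LNS99], and Zhou, Li and Zhang [ZLZ21] develop high-order expansions under general noise. We use the classical Poisson estimator [Wag87, BPRF06], whose variance formula is an instance of the Poisson chaos expansion [LP11]. As in [LKP+24], the saving of $\sqrt d$ comes from averaging over the known context distribution. What removes the exponential factor is that we bound the variance of the whole series by derivatives at the true parameter, whereas [LKP+24] bound each monomial separately.

## 2 Problem Setting

There are $K\ge2$ arms. In the *disjoint* model, pulling arm $a$ on a context $x\in\mathbb R^d$ returns
$$y=\beta_a^\top x+b_a+\eta .$$
The noise $\eta$ has mean zero and is independent of $x$. Its law is unknown and may depend on $a$. Contexts have mean zero and a known covariance, which we take to be $I_d$ after a change of variables. We scale the rewards so that each has variance $\|\beta_a\|^2+\mathbf E\eta^2\le1$. The offsets $b_a$ are arbitrary. The goal is to estimate
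$$OPT=\mathbf E_x\max_a(\beta_a^\top x+b_a).$$
We write $T$ for the total number of samples. A *passive* algorithm receives $N=T/K$ independent samples from each arm.

Call a random vector $x$ *$\varsigma$-sub-Gaussian* if $\|v^\top x\|_{L^j}\le\varsigma\sqrt j\,\|v\|$ for all $v$ and all $j\ge1$. We consider three settings.

* **Gaussian setting.** The model is disjoint and $x\sim N(0,I_d)$. This is the known covariance setting of [KVB20].
* **Sub-Gaussian setting.** The model is disjoint and $x$ has a known $O(1)$-sub-Gaussian law.
* **General linear setting** [LKP+24]. A context $X$ with known law determines $O(1)$-sub-Gaussian features $\phi(X,a)\in\mathbb R^d$. The reward is $\theta^\top\phi(X,a)+\eta$, where $\|\theta\|=O(1)$ and $\eta$ is independent of $X$ with mean zero and variance $O(1)$. The matrix $\Sigma=\frac1K\sum_a\mathbf E\,\phi(X,a)\phi(X,a)^\top$ has smallest eigenvalue $\Omega(1)$. Here $OPT=\mathbf E\max_a\theta^\top\phi(X,a)$.

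Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/3]$ and $L=\log(K/\delta)$. The letter $C$ denotes a constant that may change between occurrences. It is absolute in the Gaussian setting and depends only on the bounds just listed in the other two. We write $\|\cdot\|_{\max}$ for the largest absolute entry, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\Pi_V$ for orthogonal projection onto $V$. Standard facts are collected in Appendix D.

## 3 Summary of Results

Our first result improves both terms of (1).

**Corollary 1 (Main result, Gaussian setting).** *For every $\epsilon\in(0,1]$, with probability at least $1-\delta$, Algorithm 1 estimates $OPT$ to within $\epsilon$ from*
$$T=O\Big(\frac{K}{\epsilon^2}\big(\sqrt{dL}\,\log K+L\log^2K\big)\Big)$$
*passive samples. For constant $\delta$ and $d\ge\log^3K$, this is $O(K\sqrt d\log^{3/2}K/\epsilon^2)$.*

The algorithm solves one semidefinite program. Its size is polynomial whenever $K/\delta\le d^{O(1)}$, and at most $K^{O(\log K)}$ in general.

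We also raise the lower bound of [KVB20] by a factor of $\sqrt{\log K}$.

**Theorem 1 (Lower bound for passive algorithms).** *There is an absolute constant $c>0$ with the following property. If $d\ge\log K$, $\epsilon\le c$ and*
$$T\le c\,\frac{K\sqrt d\log^{3/2}K}{\epsilon^2},$$
*then no passive algorithm estimates $OPT$ to within $\epsilon$ with probability at least $2/3$ on every instance of the Gaussian setting.*

Together these determine the passive sample complexity up to an absolute constant, for all $d\ge\log^3K$ and all $\epsilon\le c$. Our last result drops the Gaussian assumption.

**Theorem 2 (Extension beyond Gaussian contexts).** *In the sub-Gaussian setting and in the general linear setting, for every $\epsilon\in(0,1]$, there is a non-adaptive algorithm that estimates $OPT$ to within $\epsilon$ with probability at least $1-\delta$ from*
$$T=O\Big(\frac{K^{3/2}\sqrt{d+K}\,\log K}{\epsilon^2}\log\frac1\delta\Big)$$
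*samples. If $|\theta^\top\phi(X,a)|\le1$ in the general linear setting, the algorithm needs to know only the joint moments of the features up to degree $O(K\sqrt{\log K}/\epsilon)$.*

The last sentence places the theorem under the assumptions of [LKP+24], who require bounded mean rewards and known moments up to degree $O_K(1/\epsilon)$. It therefore disproves the conjecture in Section 3.2 of the arXiv version of that paper.

For fixed $K$ and $\delta$, the rate $\sqrt d/\epsilon^2$ is optimal among non-adaptive algorithms. Indeed, the instances behind Theorem 1 have zero offsets and lie in both settings, with $\phi(x,a)=e_a\otimes x$ in the general one. Theorem 2 concerns sample complexity only, and we do not claim that its estimator runs in polynomial time.

## 4 The Estimators

For $b\in\mathbb R^K$ and a positive semidefinite (PSD) matrix $H$, let
$$\mathrm{Val}(b,H)=\mathbf E_{r\sim N(b,H)}\max_a r_a .$$
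Let $B$ have rows $\beta_a^\top$. As observed in [KVB20], in the Gaussian setting $OPT=\mathrm{Val}(b,H)$ with $H=BB^\top$.

Suppose that $\hat B=B+\Xi$ is an estimate built from $n$ samples per arm. Then
$$\hat B\hat B^\top=H+(B\Xi^\top+\Xi B^\top)+\Xi\Xi^\top .$$
After its diagonal is centered, the last term has entries of order $\sqrt d/n$. Taking their square root, as Chatterjee's inequality does, gives the desired error $d^{1/4}/\sqrt n$. The middle term has entries of order $n^{-1/2}$, and its square root causes the $\epsilon^{-4}$ in (1).

The middle term has additional structure, however. Each row of $\Xi$ has a small projection on the span of any few of the $\beta_a$. This can be expressed without reference to $B$.

**Definition 1.** Let $H\succeq0$ and $\Lambda$ be $K\times K$ matrices. We say that $\Lambda$ is *$(\tau,k)$-admissible for $H$* if every column $\ell$ of $\Lambda$ satisfies
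$$\ell_S\ell_S^\top\preceq\tau^2|S|\,H_{S,S}$$
for all $S\subseteq[K]$ with $|S|\le k$, and for $S=[K]$.

By the Schur complement, these conditions are linear matrix inequalities in $(H,\Lambda)$. Suppose that $H=AA^\top$ and $\ell=A\xi$, and let $V_S$ be the span of the rows of $A$ indexed by $S$. The condition for $S$ says that $\langle A^\top v,\xi\rangle^2\le\tau^2|S|\,\|A^\top v\|^2$ for all $v$ supported on $S$. It is therefore equivalent to
$$\|\Pi_{V_S}\xi\|^2\le\tau^2|S|.\tag{2}$$

### 4.1 Main Algorithm

For $\lambda\ge1$ let $k(\lambda)=2+2\lfloor3\log K/\log(e\lambda)\rfloor$. Fix a sufficiently large absolute constant $C_0$, let $n\ge C_0L$, and set
$$\tau=C_0\sqrt{\frac Ln},\qquad\gamma=C_0\frac{\sqrt{dL}+L}{n},\qquad\lambda=\max\Big\{1,\frac{\sqrt{\gamma/\log K}}{\tau}\Big\},\qquad k=k(\lambda).$$

**Algorithm 1 (Estimating $OPT$, Gaussian setting).**

1. From $n$ samples of each arm, compute a median-of-means estimate $\hat b_a$ of $b_a$ with failure probability $\delta/(2K)$.
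2. Draw $n$ fresh samples $(x_{a,i},y_{a,i})$ of each arm. Let $w_{a,i}$ be $y_{a,i}-\hat b_a$ clipped to $[-\sqrt{n/L},\sqrt{n/L}]$. Set
$$\hat\beta_a=\frac1n\sum_iw_{a,i}x_{a,i},\qquad s_a^2=\frac1n\sum_iw_{a,i}^2,\qquad\hat H_{a,c}=\hat\beta_a^\top\hat\beta_c-\mathbf 1\{a=c\}\frac{d\,s_a^2}{n}.$$
3. Find $H'\succeq0$ with diagonal entries at most $1$, and $\Lambda'$ that is $(\tau,k)$-admissible for $H'$, such that
$$\|\hat H-H'-\Lambda'-\Lambda'^\top\|_{\max}\le\gamma .$$
4. Output $\widehat{OPT}=\mathrm{Val}(\hat b,H')$, or $0$ if Step 3 is infeasible.

Step 3 is a semidefinite program of size $K^{O(k)}$. We always have $k=O(\log K)$. If $K/\delta\le d^{O(1)}$, then $\lambda\ge d^{1/4-o(1)}$ and $k=O(1)$. The output can be evaluated to accuracy $\epsilon$ by Monte Carlo.

Two propositions give the guarantee. The first says that the true Gram matrix is feasible. The second, proved in Appendix A, says that all feasible matrices have nearly the same value.

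**Proposition 1.** *With probability at least $1-\delta$, we have $\|\hat b-b\|_{\max}\le\tau$, and there is a matrix $\Lambda$ such that $(H,\Lambda)$ is feasible in Step 3.*

**Proposition 2 (Comparison inequality).** *Let $\tau,\gamma>0$ and $\lambda\ge1$ be arbitrary. Suppose that $\Lambda$ and $\Lambda'$ are $(\tau,k(\lambda))$-admissible for the PSD matrices $H$ and $H'$ respectively, and that*
$$\|(H+\Lambda+\Lambda^\top)-(H'+\Lambda'+\Lambda'^\top)\|_{\max}\le2\gamma .$$
*Then for every $b\in\mathbb R^K$,*
$$|\mathrm{Val}(b,H)-\mathrm{Val}(b,H')|\le68\,\lambda\tau\log K+3\sqrt{2\gamma\log K}.$$

**Theorem 3 (Error of Algorithm 1).** *In the Gaussian setting, with probability at least $1-\delta$,*
$$|OPT-\widehat{OPT}|\le C\sqrt{\frac{\sqrt{dL}\,\log K+L\log^2K}{n}} .$$

*Proof.* On the event of Proposition 1, both $(H,\Lambda)$ and $(H',\Lambda')$ are feasible, so Proposition 2 applies. Our choice of $\lambda$ gives $\lambda\tau\log K=\max\{\tau\log K,\sqrt{\gamma\log K}\}$. Replacing $b$ by $\hat b$ changes $\mathrm{Val}$ by at most $\tau$. Substituting the values of $\tau$ and $\gamma$ finishes the proof. ∎

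Since $T=2Kn$, Corollary 1 follows by solving for $n$.

### 4.2 Estimating $H$ in the Gaussian Setting

Clipping makes the deviations of the quadratic term scale as $\sqrt{dL}/n$, even though the noise has only two moments. A median over $L$ repetitions, as in [KVB20], gives $\sqrt d\,L/n$.

*Proof of Proposition 1.* The constants $C$ below do not depend on $C_0$. By Fact 1, with probability $1-\delta/2$ we have $\|\hat b-b\|_{\max}\le C\sqrt{L/n}\le\min\{1,\tau\}$. Condition on such an outcome of Step 1, and put $R=\sqrt{n/L}$.

**The component along $\beta_a$.** Write $\beta_a=\|\beta_a\|v_a$ with $v_a$ a unit vector. Decompose a context of arm $a$ as $x=tv_a+x^\perp$ with $x^\perp\perp v_a$. The centered reward is $\tilde y=y-\hat b_a=\|\beta_a\|t+\eta'$, where $\eta'$ is independent of $x$ and $\|\beta_a\|^2+\mathbf E\eta'^2\le2$. Since $t$ is symmetric and $\mathbf E|t|^{j+2}=(j+1)\mathbf E|t|^j$,
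$$\mathbf E[\tilde y^2|t|^j]\le(j+2)\,\mathbf E|t|^j .$$
The clipped reward $w$ satisfies $|w-\tilde y|\le\tilde y^2/R$, and $\mathbf E[\tilde yt]=\|\beta_a\|$. Hence $\big|\mathbf E[wt]-\|\beta_a\|\big|\le3/R$. For $j\ge2$ we also have
$$\mathbf E|wt|^j\le R^{j-2}(j+2)\mathbf E|t|^j\le2\,j!\,R^{j-2},\qquad\mathbf E\,w^{2j}\le2R^{2j-2}.$$
Let $\zeta_1,\dots,\zeta_K$ be auxiliary independent standard Gaussians. By Fact 2, a Gaussian tail bound and a union bound, with probability $1-\delta/4$ every arm satisfies
$$\Big|\frac1n\sum_iw_{a,i}t_{a,i}-\|\beta_a\|\Big|\le C\sqrt{L/n},\qquad s_a\le C,\qquad|\zeta_a|\le C\sqrt L.\tag{3}$$

**The remaining components.** Define
$$u_a=\frac1n\sum_iw_{a,i}x_{a,i}^\perp+\frac{s_a\zeta_a}{\sqrt n}v_a .$$
Given all the $t_{a,i}$ and all the noise variables, the $u_a$ are independent with laws $N(0,s_a^2I_d/n)$. Let $\xi_a=\hat\beta_a-\beta_a$. On the event (3),
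$$\|\xi_a-u_a\|\le C\sqrt{L/n}.\tag{4}$$

Let $V_S=\mathrm{span}\{\beta_c:c\in S\}$. By Fact 3, with probability $1-\delta/4$, for all arms $a,c$ and all nonempty $S$,
$$\Big|u_a^\top u_c-\mathbf 1\{a=c\}\frac{ds_a^2}n\Big|\le Cs_as_c\frac{\sqrt{dL}+L}{n},\qquad\|\Pi_{V_S}u_a\|^2\le Cs_a^2\frac{|S|L}{n}.\tag{5}$$
For the second family of bounds, there are at most $K^{m+1}$ pairs $(a,S)$ with $|S|=m$. For large $C$ each fails with probability at most $e^{-5mL}$, and these probabilities sum to less than $\delta/8$.

On (3) and (5) we have $\|u_a\|\le C\sqrt{(d+L)/n}$. Combining this with (4) gives, for large $C_0$,
$$\Big|\xi_a^\top\xi_c-\mathbf 1\{a=c\}\frac{ds_a^2}n\Big|\le\gamma,\qquad\|\Pi_{V_S}\xi_a\|^2\le\tau^2|S|.$$
Let $\Lambda$ have columns $B\xi_a$. The first bound says that $\|\hat H-H-\Lambda-\Lambda^\top\|_{\max}\le\gamma$. By (2), the second says that $\Lambda$ is admissible. Finally, $H_{a,a}=\|\beta_a\|^2\le1$. ∎

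### 4.3 Estimating $OPT$ beyond the Gaussian Setting

Both remaining settings have the following form, as we verify in Appendix B.3. There are a known vector $m\in\mathbb R^K$ and a random matrix $\Phi$ with $K$ rows and known law such that
$$OPT=\mathbf E\max_a(m+\Phi\theta)_a .$$
Each pull of a uniformly random arm provides a vector $Z$ with $\mathbf EZ=\theta$ and $\mathbf EZZ^\top\preceq\sigma^2I$.

We first replace the maximum by a function whose derivatives grow slowly.

**Proposition 3.** *For each $h\in(0,1]$ there is a smooth $f:\mathbb R^K\to\mathbb R$ such that, for all $u$ and all $j\ge1$,*
$$|f(u)-\max_au_a|\le Ch\sqrt{\log K},\qquad\|\nabla^jf(u)\|_F^2\le h^{2-2j}\big(C\min\{j,K\}\big)^j.\tag{6}$$
*There is also a polynomial of degree $O(K/h)$ that satisfies (6) for all $u\in[-1,1]^K$.*

**Algorithm 2 (Estimating the smoothed value).** Let $F(\vartheta)=\mathbf E_\Phi f(m+\Phi\vartheta)$, which is a known function. Draw $M\sim\mathrm{Poisson}(n)$, collect independent copies $Z_1,\dots,Z_M$ of $Z$, and output
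$$\hat F=\sum_{I\subseteq[M]}n^{-|I|}\,\nabla^{|I|}F(0)\big[Z_i:i\in I\big].\tag{7}$$

The terms of (7) involve derivatives at $0$ and can be very large. The error of their sum is controlled by the derivatives at $\theta$.

**Proposition 4.** *Let $F$ be any smooth function with $\|\nabla^jF(\vartheta)\|_F^2\le h^2j!\,\omega^{2j}$ for all $\vartheta$ and all $j\ge1$. If $n\ge4\sigma^2\omega^2$, then*
$$\mathbf E(\hat F-F(\theta))^2\le\sum_{j\ge1}\frac{(\sigma^2/n)^j}{j!}\|\nabla^jF(\theta)\|_F^2\le\frac{h^2}3 .$$
*If $F$ is a polynomial, the hypothesis is needed only at $\vartheta=\theta$.*

The derivatives of our $F$ are governed by inner products of two independent contexts, which have size about $\sqrt d$. For fixed $K$ this gives $\omega^2=O(\sqrt d/h^2)$, and hence Theorem 2. The proofs are in Appendix B.

## 5 Conclusion

Estimating the optimal value saves a factor of about $\sqrt d$ over estimating the model at every accuracy. For a fixed number of arms, the saving extends to all known, well-conditioned sub-Gaussian feature distributions. We have not determined the exact logarithmic factors for $d<\log^3K$ or for adaptive algorithms, and we have not treated unknown covariance. It is also open whether the extra $\sqrt K$ in Theorem 2 is necessary, and whether that theorem has an efficient counterpart.

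## A Proof of Proposition 2

### A.1 Notation

Fix $b\in\mathbb R^K$ and an invertible $K\times K$ matrix $A$ with rows $\alpha_a^\top$. In this appendix $x\sim N(0,I_K)$, with density $\varphi$. The cells
$$P_a=\{x:\ b_a+\alpha_a^\top x\ge b_c+\alpha_c^\top x\ \text{ for all }c\}$$
partition $\mathbb R^K$ up to a null set. Since $A$ is invertible, each cell has positive probability $p_a$ and one facet for each $c\ne a$.

Let $z_a=\mathbf E[x\mid P_a]$ be the centroid of the cell. For the facet of $P_a$ indexed by $c$, define:

* the outer unit normal $\nu_{ac}=(\alpha_c-\alpha_a)/\|\alpha_c-\alpha_a\|$;
* the integral $\mu_{ac}$ of $\varphi$ over the facet;
* the affine function $D_{ac}$, with gradient $-\nu_{ac}$, that vanishes on the facet and is nonnegative on $P_a$;
* the distance $t_{ac}=D_{ac}(z_a)=\mathbf E[D_{ac}(x)\mid P_a]>0$ from the centroid to the facet's hyperplane.

### A.2 Proof

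**Intuition.** An admissible perturbation changes the value at the rate $\sum_ap_a\langle\xi_a,z_a\rangle$. Each $p_az_a$ is a combination of facet normals, weighted by surface measure. The total surface measure can be large, because cells can be thin. We show that it is small once each facet is weighted by its distance from the centroid, and that a cell is thin in only a few directions.

**Lemma 1.** *We have $p_az_a=-\sum_{c\ne a}\mu_{ac}\nu_{ac}$ and $\|z_a\|^2\le2\log(1/p_a)$. Moreover,*
$$\sum_a\sum_{c\ne a}\mu_{ac}t_{ac}\le2\log K .$$

*Proof.* The first identity is the divergence theorem applied to $x\varphi=-\nabla\varphi$. For the second claim, Jensen's inequality gives
$$e^{\|z_a\|^2}\le\mathbf E[e^{z_a^\top x}\mid P_a]\le e^{\|z_a\|^2/2}/p_a .$$

For the third, apply the divergence theorem on $P_a$ to the field $(x-z_a)\varphi(x)$. On the facet indexed by $c$ we have $(x-z_a)^\top\nu_{ac}=t_{ac}$. Therefore
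$$\sum_{c\ne a}\mu_{ac}t_{ac}=\int_{P_a}\big(K-\|x\|^2+z_a^\top x\big)\varphi=\int_{P_a}(K-\|x\|^2)\varphi+p_a\|z_a\|^2 .$$
When we sum over $a$, the last integrals add up to $K-\mathbf E\|x\|^2=0$. What remains is at most $2\sum_ap_a\log(1/p_a)\le2\log K$. ∎

**Lemma 2.** *For each $a$ and each $\lambda\ge1$ there is a subspace $V_0$, spanned by $r\le\log(1/p_a)/\log(e\lambda)$ of the normals $\nu_{ac}$, such that $\mathrm{dist}(\nu_{ac},V_0)\le3\lambda t_{ac}$ for all $c\ne a$.*

*Proof.* Start from $V_0=\{0\}$. While some normal violates the conclusion, add it to $V_0$. Each step raises the dimension, so the process stops. Let $c_1,\dots,c_r$ be the indices chosen, and let $\rho_j>3\lambda t_{ac_j}$ be the distance of $\nu_{ac_j}$ from the span of its predecessors.

The Gram determinant of the chosen normals is $\prod_j\rho_j^2$. Hence the Gaussian vector $(D_{ac_j}(x))_{j\le r}$ has density at most $(2\pi)^{-r/2}/\prod_j\rho_j$. Its coordinates are nonnegative on $P_a$. Jensen's inequality on $P_a$, followed by integration over the nonnegative orthant, gives
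$$p_ae^{-r}\le\mathbf E\Big[\mathbf 1_{P_a}\exp\Big(-\sum_j\frac{D_{ac_j}(x)}{t_{ac_j}}\Big)\Big]\le\prod_{j=1}^r\frac{t_{ac_j}}{\sqrt{2\pi}\,\rho_j}\le(3\sqrt{2\pi}\,\lambda)^{-r}.$$
Since $3\sqrt{2\pi}>e^2$, it follows that $p_a\le(e\lambda)^{-r}$. ∎

**Lemma 3.** *If the matrix with columns $A\xi_1,\dots,A\xi_K$ is $(\tau,k(\lambda))$-admissible for $AA^\top$, then*
$$\sum_ap_a|\langle\xi_a,z_a\rangle|\le17\lambda\tau\log K .$$

*Proof.* Suppose first that $p_a<K^{-3}$. Condition (2) with $S=[K]$ gives $\|\xi_a\|\le\tau\sqrt K$. By Cauchy–Schwarz,
$$p_a|\langle\xi_a,z_a\rangle|=\big|\mathbf E[\xi_a^\top x\,\mathbf 1_{P_a}]\big|\le\|\xi_a\|\sqrt{p_a}\le\tau/K .$$
These cells contribute at most $\tau$ in total.

Now suppose that $p_a\ge K^{-3}$, and take $V_0$ and $r$ from Lemma 2. Then $2r+2\le k(\lambda)$ and $r\le\log(1/p_a)$. Start from $V=V_0$. While some $c$ satisfies
$$|\langle\xi_a,\Pi_{V^\perp}\nu_{ac}\rangle|>2\tau\|\Pi_{V^\perp}\nu_{ac}\|,$$
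add $\nu_{ac}$ to $V$. Each such step increases $\|\Pi_V\xi_a\|^2$ by more than $4\tau^2$.

After $q$ steps, $V$ lies in the span of $r+q+1$ rows of $A$. If $q$ reached $r+1$, then (2) would give $4\tau^2(r+1)<\tau^2(2r+2)$, which is false. So the process stops with $q\le r$. The final subspace contains $V_0$ and satisfies
$$\|\Pi_V\xi_a\|^2\le\tau^2(2r+1),\qquad|\langle\xi_a,\Pi_{V^\perp}\nu_{ac}\rangle|\le6\lambda\tau t_{ac}\quad\text{for all }c\ne a .$$

Split $z_a$ along $V$ and $V^\perp$. The first two claims of Lemma 1 give
$$
\begin{aligned}
p_a|\langle\xi_a,z_a\rangle|&\le p_a\|z_a\|\,\|\Pi_V\xi_a\|+\sum_{c\ne a}\mu_{ac}|\langle\xi_a,\Pi_{V^\perp}\nu_{ac}\rangle|\\
&\le\tau p_a\big(2\log(1/p_a)+1\big)+6\lambda\tau\sum_{c\ne a}\mu_{ac}t_{ac}.
\end{aligned}
$$
By the third claim, the sum over all cells is at most
$$\tau+\tau(2\log K+1)+12\lambda\tau\log K\le17\lambda\tau\log K .\qquad∎$$

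*Proof of Proposition 2.* For $t\in[0,1]$, let $H_t=(1-t)H+tH'+\gamma I$, and let $W=W(t)$ be the Hessian of $\mathrm{Val}(\cdot,H_t)$ at $b$. By hypothesis,
$$H'-H=(\Lambda+\Lambda^\top)-(\Lambda'+\Lambda'^\top)+E,\qquad\|E\|_{\max}\le2\gamma .$$
Since $H_t\succ0$, the heat equation for the Gaussian density gives
$$\frac d{dt}\mathrm{Val}(b,H_t)=\tfrac12\langle W,H'-H\rangle=\langle W,\Lambda\rangle-\langle W,\Lambda'\rangle+\tfrac12\langle W,E\rangle.\tag{8}$$
Fix $t\in(0,1)$ and use the notation of A.1 with $A=H_t^{1/2}$. Then $\partial\mathrm{Val}/\partial b_a=p_a$, so the $a$-th column of $W$ is $W_a=\nabla_bp_a$.

**The first two terms.** Viewing $p_a$ as a function of $b$, we have $p_a(b+Ay)=\int_{P_a}\varphi(x-y)\,dx$. Differentiating at $y=0$ gives $A^\top W_a=p_az_a$. If we write the columns of $\Lambda$ as $A\xi_a$, then
$$\langle W,\Lambda\rangle=\sum_ap_a\langle\xi_a,z_a\rangle .$$
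Because $H\preceq H_t/(1-t)$, the matrix $\Lambda$ is $(\tau/\sqrt{1-t},k(\lambda))$-admissible for $H_t$. Likewise $\Lambda'$ is $(\tau/\sqrt t,k(\lambda))$-admissible for $H_t$. Lemma 3 yields
$$|\langle W,\Lambda\rangle|+|\langle W,\Lambda'\rangle|\le17\lambda\tau\log K\,\big((1-t)^{-1/2}+t^{-1/2}\big).$$

**The last term.** The probability $p_a$ is nonincreasing in $b_c$ for $c\ne a$, and it is unchanged when all offsets shift equally. So $W$ has nonpositive off-diagonal entries and zero column sums. This implies $\sum_{a,c}|W_{a,c}|=2\operatorname{tr}W$.

Realize $N(b,H_t)$ as $b+G+\sqrt\gamma\,g$, with $g\sim N(0,I_K)$ independent of $G$. Differentiating the density of $g$ gives
$$\sqrt\gamma\,W_{a,a}=\mathbf E\big[g_a\mathbf 1\{\text{coordinate }a\text{ is the largest}\}\big].$$
Hence $\sqrt\gamma\operatorname{tr}W\le\mathbf E\max_ag_a\le\sqrt{2\log K}$, and $\frac12|\langle W,E\rangle|\le2\sqrt{2\gamma\log K}$.

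Integrating (8) now gives
$$|\mathrm{Val}(b,H+\gamma I)-\mathrm{Val}(b,H'+\gamma I)|\le68\lambda\tau\log K+2\sqrt{2\gamma\log K}.$$
Finally, by Jensen's inequality and subadditivity of the maximum, adding $\gamma I$ to a covariance increases $\mathrm{Val}$ by an amount in $[0,\sqrt{2\gamma\log K}]$. ∎

## B Proofs of the Upper Bounds beyond the Gaussian Setting

### B.1 Proof of Proposition 3

Let $U_0\in\mathbb R^K$ have independent coordinates with density proportional to $(\sin(t/4)/t)^4$. This density is symmetric and has finite variance, and its Fourier transform is supported in $[-1,1]$. Let $U$ be a uniformly random rotation of $U_0$. Then $U$ is rotation invariant and $\mathbf E\|U\|\le C\sqrt K$. The characteristic function of $hU$ vanishes outside the ball of radius $R=\sqrt K/h$. With $g\sim N(0,I_K)$ independent of $U$, define
$$f(u)=\mathbf E\max_a(u+hg+hU)_a .$$

**Approximation.** By rotation invariance,
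$$\mathbf E\max_aU_a=\frac{\mathbf E\|U\|}{\mathbf E\|g\|}\,\mathbf E\max_ag_a\le C\sqrt{\log K}.$$
Hence $0\le f(u)-\max_au_a\le Ch\sqrt{\log K}$.

**Derivatives of order $j\le K$.** The function $x\mapsto\mathbf E_U\max_a(u+hx+hU)_a$ is $h$-Lipschitz. Fact 4 gives $\sum_{j\ge1}h^{2j}\|\nabla^jf(u)\|_F^2/j!\le h^2$. Therefore $\|\nabla^jf(u)\|_F^2\le h^{2-2j}j!\le h^{2-2j}j^j$.

**Derivatives of order $j\ge K$.** For a unit vector $v$, the function $\partial_vf$ is bounded by $1$, and its Fourier transform is supported in the ball of radius $R$. Repeated use of Fact 5 gives
$$|\partial_{v_1}\cdots\partial_{v_j}f|\le R^{j-1}\quad\text{for all unit vectors }v_1,\dots,v_j.\tag{9}$$
Let $Q$ be a symmetric $j$-tensor on $\mathbb R^K$ with $|Q[v,\dots,v]|\le q$ for all unit $v$. Fact 4, applied to the polynomial $Q[x,\dots,x]$, shows that
$$j!\,\|Q\|_F^2\le\mathbf E\,Q[g,\dots,g]^2\le q^2\,\mathbf E\|g\|^{2j}\le q^2(K+2j)^j.\tag{10}$$
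For $j\ge K$, (9) and (10) give $\|\nabla^jf(u)\|_F^2\le R^{2j-2}(3j)^j/j!\le h^{2-2j}(3eK)^j$. This proves (6).

**The polynomial.** Let $J=2\lceil8K/h\rceil$, and let $f_J$ be the degree-$J$ Taylor polynomial of $f$ at $0$. Fix $u\in[-1,1]^K$, so that $R\|u\|\le K/h$. For $0\le j\le J$ and a unit vector $v$, Taylor's theorem and (9) give
$$|\partial_v^j(f-f_J)(u)|\le R^{j-1}\varepsilon_j,\qquad\varepsilon_j=\frac{(K/h)^{J+1-j}}{(J+1-j)!}.$$
If $j\le J/2$, then $i=J+1-j\ge8K/h$, and so $\varepsilon_j\le(e/8)^i\le e^{-8K}$. If $j>J/2$, then $\varepsilon_j\le e^{K/h}\le e^j$. We consider three cases, using (10) in the last two.

1. For $j=0$, we get $|f(u)-f_J(u)|\le1/R\le h$.
2. For $1\le j<K$, we get
$$\|\nabla^j(f-f_J)(u)\|_F^2\le h^{2-2j}j!\cdot\frac{K^j}{j!}\cdot\frac{(3K)^j}{j!}\,e^{-16K}\le h^{2-2j}j!.$$
3. For $K\le j\le J$, we get $\|\nabla^j(f-f_J)(u)\|_F^2\le h^{2-2j}(3e^3K)^j$.

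The derivatives of $f_J$ of order above $J$ vanish. By the triangle inequality, $f_J$ satisfies (6) on $[-1,1]^K$ with a larger constant. ∎

### B.2 Proof of Proposition 4

Formula (7) defines a linear map $F\mapsto\hat F$. For the exponential $F_s(\vartheta)=e^{s^\top\vartheta}$ it gives $\hat F_s=\prod_{i\le M}(1+s^\top Z_i/n)$. Let $\Gamma=\mathbf EZZ^\top$. The generating function of the Poisson law yields
$$\mathbf E[\hat F_s\hat F_t]=e^{s^\top\theta+t^\top\theta+s^\top\Gamma t/n}=\sum_{j\ge0}\frac{\langle\nabla^jF_s(\theta),\Gamma^{\otimes j}\nabla^jF_t(\theta)\rangle}{j!\,n^j}.$$
The expectation stays finite when all coordinates of $s$, $t$ and the $Z_i$ are replaced by their absolute values. We may therefore compare power series coefficients in $(s,t)$. This shows that for all polynomials $p$ and $q$,
$$\mathbf E[\hat p\,\hat q]=\sum_{j\ge0}\frac{\langle\nabla^jp(\theta),\Gamma^{\otimes j}\nabla^jq(\theta)\rangle}{j!\,n^j}.$$
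Taking $q=1$ gives $\mathbf E\hat p=p(\theta)$. Taking $q=p$ and using $0\preceq\Gamma\preceq\sigma^2I$ gives
$$\mathbf E(\hat p-p(\theta))^2\le\sum_{j\ge1}\frac{(\sigma^2/n)^j}{j!}\|\nabla^jp(\theta)\|_F^2.\tag{11}$$
Under the hypothesis at $\theta$, the right side is at most $h^2\sum_{j\ge1}4^{-j}=h^2/3$. This settles the polynomial case.

For general $F$, let $p_J$ be its degree-$J$ Taylor polynomial at $0$. Then $\hat p_J=\hat F$ as soon as $J\ge M$. By Taylor's theorem and the hypothesis, $\nabla^jp_J(\theta)\to\nabla^jF(\theta)$ for each $j\ge0$. Since $(i+j)!\le2^{i+j}i!\,j!$, for $j\ge1$ we also have
$$\|\nabla^jp_J(\theta)\|_F\le\sum_{i\ge0}\frac{\|\theta\|^i}{i!}\,h\sqrt{(i+j)!}\,\omega^{i+j}\le h\sqrt{j!}\,(\sqrt2\omega)^j\sum_{i\ge0}\frac{(\sqrt2\omega\|\theta\|)^i}{\sqrt{i!}}.$$
The last sum is finite. So the $j$-th term of (11) for $p_J$ is at most a multiple of $2^{-j}$, uniformly in $J$. Let $J\to\infty$ in (11), using Fatou's lemma on the left and dominated convergence on the right. ∎

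### B.3 Proof of Theorem 2

Let $\Phi'$ be an independent copy of $\Phi$. We first put each setting in the form of Section 4.3, with parameters satisfying
$$\big(\mathbf E\|\Phi\Phi'^\top\|_{\rm op}^j\big)^{1/j}\le\kappa\sqrt{j(d+j)}\quad\text{for all }j\ge1,\qquad\sigma^2\kappa\le CK.\tag{12}$$

**Sub-Gaussian setting.** By Fact 1, $O(KL)$ samples give a vector $m$ with $\|m-b\|_{\max}\le1$, with probability $1-\delta/2$. Condition on such an $m$. Let $\tilde x=(1,x)$, let $\theta$ be the concatenation of the vectors $(b_a-m_a,\beta_a)$, and let $\Phi=I_K\otimes\tilde x^\top$. For a uniformly random arm $a$, set
$$Z=K\,e_a\otimes(y-m_a)\tilde x .$$
Since $\mathbf E\tilde x\tilde x^\top=I$, we have $\mathbf EZ=\theta$. The matrix $\mathbf EZZ^\top$ is block diagonal, with blocks $K\,\mathbf E[(y-m_a)^2\tilde x\tilde x^\top]\preceq CK\,I$. This bound uses the fourth moments of $\tilde x$ and the independence of the noise. So $\sigma^2=CK$. Also $\Phi\Phi'^\top=(\tilde x^\top\tilde x')I_K$, and Fact 6 gives $\kappa=C$.

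**General linear setting.** Let $m=0$, and let $\Phi$ have rows $\phi(X,a)^\top$. For a uniformly random arm $a$, set $Z=y\,\Sigma^{-1}\phi(X,a)$. Then $\mathbf EZ=\theta$, and the same moment bounds give $\sigma^2=C$. By Minkowski's inequality, the $L^{2j}$ norm of $\|\Phi\Phi'^\top\|_F$ is at most $K$ times the largest $L^{2j}$ norm of an entry. Fact 6 gives $\kappa=CK$.

**Derivatives of $F$.** Put $u=m+\Phi\vartheta$ and $u'=m+\Phi'\vartheta$. Since $\nabla^jF(\vartheta)=\mathbf E\,(\Phi^\top)^{\otimes j}\nabla^jf(u)$, bounds (6) and (12) give
$$
\begin{aligned}
\|\nabla^jF(\vartheta)\|_F^2&=\mathbf E\big\langle\nabla^jf(u),(\Phi\Phi'^\top)^{\otimes j}\nabla^jf(u')\big\rangle\\
&\le h^{2-2j}\Big(C\kappa\min\{j,K\}\sqrt{j(d+j)}\Big)^j .
\end{aligned}
$$
We have $\min\{j,K\}\sqrt{j(d+j)}\le j(\sqrt{Kd}+K)$ and $j^j\le e^jj!$. So the hypothesis of Proposition 4 holds with
$$\omega^2=C\kappa(\sqrt{Kd}+K)/h^2 .$$

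**Choice of parameters.** Take $h=\epsilon/(C_1\sqrt{\log K})$ for a large constant $C_1$, and
$$n=\lceil4\sigma^2\omega^2\rceil=O\big(K^{3/2}\sqrt{d+K}\,\log K/\epsilon^2\big).$$
By Chebyshev's inequality, $|\hat F-F(\theta)|\le2h$ with probability at least $11/12$. On this event (6) gives $|\hat F-OPT|\le\epsilon$.

To obtain a deterministic sample budget, output $0$ whenever $M>20n$. This happens with probability at most $1/20$, so one run succeeds with probability above $2/3$. The median of $O(\log(1/\delta))$ runs succeeds with probability $1-\delta/2$. The total number of samples, including the initial $O(KL)$, is as claimed.

Finally, suppose that $|\theta^\top\phi(X,a)|\le1$ in the general linear setting. Use the polynomial from Proposition 3 as $f$. Then $F$ is a polynomial whose coefficients are determined by the joint feature moments of degree $O(K/h)$. Since $\Phi\theta\in[-1,1]^K$, the bounds above hold at $\vartheta=\theta$, which is all that Proposition 4 requires. ∎

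## C Minimax Lower Bound for Passive Algorithms

**Intuition.** As in [KVB20], we hide a few informative arms among many null arms and apply the second moment method [IS03]. About $K^{1/40}$ informative arms already raise the value by order $\sqrt{\log K}$ times their norm. With so few of them, the second moment of a single arm's likelihood ratio may be as large as a small power of $K$. In [KVB20] it is kept constant, and this difference gives the extra $\sqrt{\log K}$.

*Proof of Theorem 1.* All offsets are zero. Let $\rho=C_2\epsilon/\sqrt{\log K}$ for a large absolute constant $C_2$, and take $c$ small enough that $\rho^2\le1/2$. Let $m=\lfloor K^{1/40}\rfloor$ and $q=\lfloor K/m\rfloor$, and fix $m$ disjoint groups of $q$ arms. Consider two distributions of the data.

* Under $\mathbb P_0$, every arm has $\beta_a=0$ and noise $N(0,1)$, so $OPT=0$.
* Under $\mathbb P_1$, we independently choose, in each group $i$, a uniformly random arm and a uniformly random $v_i\in\{\pm d^{-1/2}\}^d$. That arm has $\beta_a=\rho v_i$ and noise $N(0,1-\rho^2)$. All other arms are as under $\mathbb P_0$.

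**The values are separated.** By Hoeffding's inequality, $\Pr(v_i^\top v_j>1/2)\le e^{-d/8}\le K^{-1/8}$ for $i\ne j$. If $m\ge2$, then $K\ge2^{40}$, and a union bound over pairs gives at most $\frac12K^{1/20-1/8}\le1/16$. So, for every $m$, the points $0,v_1,\dots,v_m$ are at mutual distance at least $1$ with probability at least $15/16$.

At least one arm is null. On this event, Sudakov's inequality (Fact 3) therefore gives
$$OPT\ge\rho\sqrt{\log(m+1)}/C>2\epsilon,$$
provided $C_2$ is large enough.

**The distributions are close.** One sample $(x,y)$ of an informative arm has law $N(0,I_{d+1}+A_v)$. Here $A_v=\rho(ve^\top+ev^\top)$, and $e$ is the last coordinate vector. Let $\mathcal L_v$ be its density with respect to $N(0,I_{d+1})$. A Gaussian integral gives
$$\mathbf E_0[\mathcal L_v\mathcal L_{v'}]=\det(I-A_vA_{v'})^{-1/2}=(1-\rho^2v^\top v')^{-1}.$$
Let $s=\rho^2v^\top v'$ for independent uniform $v,v'$, and let $Q=\mathbf E(1-s)^{-N}$. Two independent draws from the prior select the same arm of a given group with probability $1/q$. Hence
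$$1+\chi^2(\mathbb P_1\,\|\,\mathbb P_0)=\Big(1+\frac{Q-1}q\Big)^m\le\exp\Big(\frac mq(Q-1)\Big).$$

Put $w=\operatorname{artanh}s$, so that $(1-s)^{-1}=\exp(w)\cosh w$. Since $|s|\le1/2$, we have $|w|\le\frac32|s|$. Using the symmetry of $s$ and the inequality $\cosh^Nw\le\cosh(Nw)$,
$$Q=\mathbf E[\cosh^N(w)\cosh(Nw)]\le\mathbf E\cosh(2Nw)\le\mathbf E\cosh(3Ns)\le\exp\Big(\frac{9N^2\rho^4}{2d}\Big).$$
The bound on $T=KN$ gives $N^2\rho^4/d\le c^2C_2^4\log K$. For small $c$ we therefore have $Q\le K^{1/40}$, and so $Q-1\le\frac1{40}K^{1/40}\log K$. Since $m/q\le2m^2/K\le2K^{-1/3}$,
$$\frac mq(Q-1)\le\frac1{20}K^{-1/4}\log K<\frac1{10}.$$
Thus $D_{TV}(\mathbb P_0,\mathbb P_1)\le\frac12\sqrt{\exp(1/10)-1}<\frac14$.

Now suppose an estimator has error at most $\epsilon$ with probability at least $2/3$ on every instance. It exceeds $\epsilon$ with probability at most $1/3$ under $\mathbb P_0$, and with probability at least $\frac23\cdot\frac{15}{16}=\frac58$ under $\mathbb P_1$. The difference is at least $\frac7{24}>\frac14$, a contradiction. ∎

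## D Auxiliary Lemmas

Facts 1–4 are standard; see [BLM13] for the concentration inequalities. For Fact 5 see [Nik75, Chapter 3].

**Fact 1 (Median of means).** *Let $u\ge1$. From $n\ge Cu$ independent samples of a variable with variance at most $1$, the median-of-means estimator finds the mean to within $C\sqrt{u/n}$ with probability at least $1-e^{-u}$.*

**Fact 2 (Bernstein's inequality).** *Let $X_1,\dots,X_n$ be i.i.d. with $\mathbf E|X_1|^j\le\frac{j!}2vc^{j-2}$ for all integers $j\ge2$. With probability at least $1-2e^{-u}$, their average is within $\sqrt{2vu/n}+cu/n$ of $\mathbf EX_1$.*

**Fact 3 (Gaussian vectors).** *Let $g,g'\sim N(0,I_m)$ be independent, and let $u\ge1$.*

1. *With probability at least $1-e^{-u}$, both $\big|\|g\|^2-m\big|$ and $|g^\top g'|$ are at most $C(\sqrt{mu}+u)$.*
2. *We have $\mathbf E\max_ig_i\le\sqrt{2\log m}$.*
3. *(Sudakov.) If $v_1,\dots,v_r$ are at mutual distance at least $1$, then $\mathbf E\max_iv_i^\top g\ge\sqrt{\log r}/C$.*

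**Fact 4 (Hermite expansion and Poincaré's inequality).** *Let $g$ be a standard Gaussian vector, let $\psi$ be continuous with polynomial growth, and let $\bar\psi(x)=\mathbf E\psi(x+g)$. Then*
$$\mathbf{Var}\,\psi(g)=\sum_{j\ge1}\|\nabla^j\bar\psi(0)\|_F^2/j!\,.$$
*If $\psi$ is $h$-Lipschitz, this variance is at most $h^2$.*

**Fact 5 (Bernstein's inequality for band-limited functions).** *Let $\psi$ be bounded and continuous, with distributional Fourier transform supported in the centered ball of radius $R$. Then $\psi$ is smooth, and $\|\partial_v\psi\|_\infty\le R\|\psi\|_\infty$ for every unit vector $v$.*

**Fact 6 (Inner products).** *If $x,x'\in\mathbb R^d$ are independent and $\varsigma$-sub-Gaussian, then $\|x^\top x'\|_{L^j}\le10\varsigma^2\sqrt{j(d+j)}$ for all $j\ge1$.*

*Proof.* The unit sphere has a $\frac12$-net of size at most $5^d$, and $\|x\|$ is at most twice the maximum of $|v^\top x|$ over this net. Hence the $L^{d+j}$ norm of $\|x\|$ is at most $2\cdot5^{d/(d+j)}\varsigma\sqrt{d+j}\le10\varsigma\sqrt{d+j}$. Conditioning on $x$ gives $\mathbf E|x^\top x'|^j\le(\varsigma\sqrt j)^j\,\mathbf E\|x\|^j$, and the claim follows. ∎
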